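# Summarizing a time series in one pass: nearly tight space bounds for arbitrary families

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the general summarization problem for time series. A family of at most $2^b$ integer signals of length $n$ is known in advance. An input signal arrives in index order, and the goal is to output a nearly closest member of the family. Space is the number of bits kept between items; computation is unrestricted.

For every family and every fixed finite $p\ge1$ and $\epsilon>0$, we give a randomized $(1+\epsilon)$ approximation for $\ell_p$ error that uses $O(b)$ bits plus $O(1)$ words. For maximum error, we show that no constant ratio is achievable in that space for all families, and we nearly determine the trade-off. Suppose that entries are bounded by $n$ and that $C\log^2 n\le b\le\sqrt n$ for a large constant $C$. For every integer $c\ge1$ and every fixed ratio strictly between $4c-1$ and $4c+3$, the worst-case space is $b(\log n)^{1/c\pm o(1)}$. The best ratio achievable for all families in $O(b)$ bits is $\Theta(\log\log n)$. For maximum error the upper bounds are deterministic and the lower bounds allow randomization.

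## 1 Introduction

A streaming algorithm that builds a summary must hold the summary at the end, and ideally it holds little else. Guha [11] asked whether summarization is possible in a number of words that does not grow with the length of the stream, the optimum error or the precision, and which approximation ratios survive this restriction. His StreamStrap framework gave positive answers for histograms and $K$-center clustering. The framework needs a small space *thresholded* algorithm, one that works when the optimum error is known, and this has to be invented anew for each problem. The question for summarization in general therefore remains.

**Question 1.** *Can every summarization problem be approximated in one pass, in space proportional to the size of its summary? If not, what is the trade-off between space and approximation?*

We answer this question for $\ell_p$ and maximum error in the time series model, which is the model used for histograms in [11].

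A **summarization problem** is a nonempty family $\mathcal H$ of at most $2^b$ vectors in $\{-M,\dots,M\}^n$. The input $x\in\{-M,\dots,M\}^n$ arrives in the order $x_1,\dots,x_n$. An $\alpha$ approximation outputs $h\in\mathcal H$ with $\|x-h\|\le\alpha\mathcal E^*$, where $\mathcal E^*=\min_{h\in\mathcal H}\|x-h\|$. A word has $w=\lceil\log(2nM)\rceil$ bits.

Any kind of summary with $B$ parameters of one word each has $b=Bw$, once its reconstructions are rounded to the input grid. Examples are histograms, splines with free knots, and sparse expansions in any dictionary of polynomial size.

Small space algorithms are known for particular families, such as histograms [7, 11, 13] and wavelets [12]. For arbitrary families the standard tool is a linear sketch. For $p\le2$ it gives a $(1+\epsilon)$ approximation with $O(b/\epsilon^2)$ counters [1, 16], which is a factor $w$ more than the summary. For $p>2$, sketches of the distance need $\Omega(n^{1-2/p})$ bits [4].

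**Our Contribution:** The answer to Question 1 depends on the objective.

1. For minsum objectives the answer is yes. For every family and fixed $1\le p<\infty$ and $\epsilon>0$, there is a randomized $(1+\epsilon)$ approximation in $O(b+w)$ bits (Theorem 2). Thus every problem with $B$-word summaries can be solved in $O(B)$ words.

2. For maximum error, every family has a deterministic $(4c-1)(1+\epsilon)$ approximation in $O\big((b(\log n)^{1/c}+w)/\epsilon\big)$ bits, for each integer $1\le c\le\log n$ (Theorem 1).

3. Our main result is that this trade-off is optimal for fixed $\epsilon$, up to a factor $O((\log\log n)^{1/c})$. When $C\log^2n\le b\le\sqrt n$, some family forces every randomized algorithm with ratio below $4c+3$ to use $\Omega\big(b(\log n/\log\log n)^{1/c}\big)$ bits (Theorem 4). So for maximum error the answer to Question 1 is no, for every constant ratio.

These results concern space alone. The algorithms enumerate $\mathcal H$ and are not fast. The lower bounds are for worst-case families, and do not apply to structured ones such as histograms.

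On the side of *techniques*, Theorem 1 adapts the separators in Indyk's $\ell_\infty$ nearest neighbor structure [15] to a single pass, and adds a variant of streamstrapping. Theorem 2 predicts the stream by multiplicative weights [23], from feedback so sparse that all of it fits in $O(b)$ bits. It then records the residual in a Bloom filter [5]. Related ideas appear in zero-delay coding [22] and in average-distortion sketching [3].

The lower bound uses a distribution with doubly exponential tails, following Andoni, Croitoru and Pătraşcu [2]. They showed that Indyk's trade-off is optimal for deterministic decision trees; see [17] for randomized structures that make few probes. Those bounds do not cover a streaming algorithm, which reads every coordinate and can merge states.

What has to be shown is that a noisy codeword of a *fixed* code cannot be decoded in one pass, even with memory much larger than the message. The memory bounds for learning in [9, 26] rely on identically distributed samples, whereas here the algorithm knows the code at every future position. In work on pseudorandomness with noise [8] and on stream decoding [14], the memory is smaller than the seed or message.

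We prove that all posteriors an algorithm of small space can hold lie near the convex hull of one small set of functions. This lets us replace a product distribution by a random code, one step of the stream at a time. The proof builds on global hypercontractivity [18, 19] and on the decompositions in [10, 20].

**Roadmap:** Section 2 contains the algorithms. Section 3 contains the lower bounds and the resulting trade-off.

## 2 Upper bounds

### 2.1 The setup

An algorithm uses space $S$ if it has at most $2^S$ states between consecutive items. The next state is an arbitrary function of the state, the position and the item, and the output is a function of the last state. These functions may depend on $\mathcal H$.

A randomized algorithm has free access to a random string, and must succeed with probability $2/3$ on each input. The algorithm of Theorem 2 succeeds with probability above $0.8$. By Newman's argument [24], its random string can therefore be replaced by an index into a fixed list of $O(nw)$ strings, at a cost of $O(w)$ bits.

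Logarithms are to base 2, and $n\ge2$, $b\ge1$, $0<\epsilon\le1$. If $|\mathcal H|=2^b$, every finite ratio needs $b-1$ bits, since an input $x\in\mathcal H$ must be returned exactly.

### 2.2 MinMax objectives

**Theorem 1 (Maximum error).** *For every family and every integer $1\le c\le\log n$, there is a deterministic one-pass $(4c-1)(1+\epsilon)$ approximation for $\ell_\infty$ error that uses $O\big((b(\log n)^{1/c}+w)/\epsilon\big)$ bits.*

Let $K=(\log n)^{1/c}$ and $\alpha=4c-1$. Figure 1 gives the thresholded algorithm. It takes an estimate $\mathcal E>0$, a starting position, and an initial set of candidates $V\subseteq\mathcal H$.

> **To process $x_t$:**
>
> 1. Let $m$ be a median of $(h_t)_{h\in V}$. For each sign, let $T_j^\pm$ be the fraction of $h\in V$ with $\pm(h_t-m)>2j\mathcal E$.
> 2. Let $j^\pm$ be the least $j\in\{1,\dots,c\}$ with $(T_{j-1}^\pm)^K\le T_j^\pm+1/n$.
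> 3. *(Move $\pm$.)* If $\pm(x_t-m)>(2j^\pm-1)\mathcal E$, keep the $h\in V$ with $\pm(h_t-m)>(2j^\pm-2)\mathcal E$, and return to step 1 with the same item.
> 4. *(Move $0$.)* Otherwise keep the $h\in V$ with $m-2j^-\mathcal E\le h_t\le m+2j^+\mathcal E$, and go to the next item.
>
> Fail if $V$ becomes empty.

*Figure 1: The thresholded algorithm for maximum error.*

**Proof:** The indices $j^\pm$ exist. Otherwise $T_0\le1/2$ gives $T_{c-1}\le2^{-K^{c-1}}$, and then $T_c<2^{-K^c}-1/n=0$. No move at position $t$ removes an $h$ with $|h_t-x_t|\le\mathcal E$. After move $0$, every remaining $h$ has $|h_t-x_t|\le\alpha\mathcal E$.

*Space.* The sequence of moves determines $V$. At any point, the fractions $\mu_+,\mu_-,\mu_0$ of $V$ that the three moves would keep satisfy
$$\mu_+^K+\mu_-^K+\mu_0^K\le T^+_{j^+}+T^-_{j^-}+2/n+\mu_0=1+2/n.$$
Along a sequence that has not failed, the product of the fractions kept is at least $2^{-b}$. Hence there are at most $2^{bK}(1+2/n)^\ell$ such sequences of length $\ell$. Each move $\pm$ at least halves $V$, so $\ell\le n+b$. The sequence can therefore be stored in $O(bK+\log n)$ bits.

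*Removing the threshold.* A *chain* starts with $V=\mathcal H$ and maintains two invariants on the prefix read so far:

- every member of $V$ has error at most $\alpha\mathcal E$;
- every member of $\mathcal H$ with error at most $\mathcal E$ is in $V$.

A failure at item $t$ implies $\mathcal E^*>\mathcal E$. The chain then stores a member $h^\circ$ of $V$ as it stood before that item. It discards its moves and restarts at position $t$, with estimate $3\mathcal E$ and candidates
$$\{h\in\mathcal H:\ |h_i-h_i^\circ|\le(\alpha+3)\mathcal E\text{ for all }i<t\}.$$
This set contains $h^\circ$ and every $h$ with prefix error at most $3\mathcal E$. Its members have prefix error at most $(2\alpha+3)\mathcal E\le3\alpha\mathcal E$. So both invariants persist, and a chain needs $O(bK+w)$ bits.

Run $J=\lceil\log_{1+\epsilon}3\rceil$ chains, starting from the estimates $3^{i/J}/(4\alpha)$ for $0\le i<J$. Output a candidate from the chain with the least final estimate. If $\mathcal E^*=0$, the error is at most $1/4$ and hence is zero. Otherwise $\mathcal E^*\ge1$, so some value $3^{k/J}/(4\alpha)$ with $k\ge0$ lies in $[\mathcal E^*,(1+\epsilon)\mathcal E^*]$. The chain that contains this value never passes it. □

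### 2.3 MinSum objectives

**Theorem 2 ($\ell_p$ error).** *For every family, every $1\le p<\infty$ and every $\epsilon>0$, there is a randomized one-pass $(1+\epsilon)$ approximation for $\ell_p$ error that uses $O_{p,\epsilon}(b+w)$ bits.*

In this subsection $\|\cdot\|$ is the $\ell_p$ norm, and constants may depend on $p$. The parameter $\gamma\in(0,1/2)$ will be chosen as a function of $p$ and $\epsilon$.

Repeat each coordinate $D$ times and divide all values by $D^{1/p}$. This preserves norms, and the algorithm can simulate the $D$ steps while it holds the item. Any two values now differ by at most $\tau=2M/D^{1/p}$. All estimates below are at least $1/2$, so some $D=O_{p,\epsilon}(bM^p)$ makes every probability we specify at most 1.

The first stage predicts the stream to within a constant factor.

**Lemma 1.** *Given $\mathcal E\ge1/2$, there is a randomized procedure in $O_{p,\epsilon}(b+w)$ bits that produces a value $m_t$ at each step and may stop early. Its state and random string determine all the $m_t$ produced. On the steps it has completed, $\|x-m\|\le C_1\mathcal E$ for a constant $C_1\ge1$. If some member of $\mathcal H$ has error at most $\mathcal E$, then with probability at least $0.9$ it never stops.*

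**Proof:** Let $\beta=b/\mathcal E^p$. We maintain a distribution $\mu$ on $\mathcal H$, initially uniform. At step $t$, let $m_t$ be the least median of $h_t$ under $\mu$, and put
$$\psi(v)=\operatorname{sign}(v-m_t)\,|v-m_t|^p.$$
Draw $\theta$ uniformly from $[-\tau^p,\tau^p]$. Say that $v$ is *beyond* $\theta$ if $\theta$ lies strictly between $0$ and $\psi(v)$. Let $\delta\le1/2$ be the $\mu$-probability that $h_t$ is beyond $\theta$.

If $\delta=0$, do nothing. Otherwise let $\ell=\log(1/\delta)\ge1$, and with probability $2\beta\tau^p/\ell$ *test* whether $x_t$ is beyond $\theta$.

- If it is, multiply the weight of every $h$ with $h_t$ beyond $\theta$ by $\delta^{-1/2}$. The *cost* of this outcome is $\ell$.
- If it is not, multiply those weights by $1/2$. The cost is $\log\frac1{1-\delta}\le2\delta$.

Then renormalize $\mu$.

Fix $h^*\in\mathcal H$, and let $\Delta\Phi$ be the change in $\Phi=\ln\mu(h^*)$ caused by a test. The normalizing factor is $1-\delta+\sqrt\delta\le5/4$ in the first case and $1-\delta/2$ in the second. This gives the following bounds.

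| Beyond $\theta$ | $\Delta\Phi$ | $20\Delta\Phi-\text{cost}$ |
|---|---|---|
| both $x_t$ and $h^*_t$ | $\ge\frac{\ell}{2}\ln2-\ln\frac54\ge\ell/10$ | $\ge\ell$ |
| neither | $\ge\delta/2$ | $\ge0$ |
| exactly one | $\ge-1$ | $\ge-21\ell$ |

The thresholds in the last row have Lebesgue measure $d_t=|\psi(x_t)-\psi(h^*_t)|$. Those in the first row have measure at least $|x_t-m_t|^p-d_t$, and they have $\delta>0$ because $\mu(h^*)>0$. By Young's inequality,
$$d_t\le p|x_t-h_t^*|\big(|x_t-m_t|+|x_t-h_t^*|\big)^{p-1}\le\tfrac1{44}|x_t-m_t|^p+O(|x_t-h_t^*|^p).$$
Tests occur with density $\beta/\ell$ in $\theta$. So, conditionally on the past,
$$\mathbb E[20\Delta\Phi-\text{cost}]\ge\beta\big(|x_t-m_t|^p-22d_t\big)\ge\tfrac\beta2|x_t-m_t|^p-O(\beta|x_t-h_t^*|^p).$$
The total change in $\Phi$ is at most $b$. If $\|x-h^*\|\le\mathcal E$, summing over $t$ gives
$$\mathbb E\Big[\text{total cost}+\tfrac b2\,\|x-m\|^p/\mathcal E^p\Big]=O(b).$$

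Keep an overestimate of $\|x-m\|^p$ that is accurate to a factor 2, by rounding each term up to an integer in the original units. Stop just before any step that would raise the total cost above $C_0b$ or this overestimate above $C_0\mathcal E^p$. For a large constant $C_0$, Markov's inequality bounds the probability of stopping by $0.1$.

The test outcomes and the random string determine $\mu$ and every $m_t$. For a fixed random string and number of steps, the values $2^{-\text{total cost}}$ sum to 1 over all sequences of outcomes. Hence at most $2^{C_0b}$ sequences have cost at most $C_0b$, and it suffices to store an index into them. □

The second stage records enough about the residual $z=x-m$ to compare all members of the family.

**Lemma 2.** *Let $\rho\ge1/2$. Fix a vector $z$ with $\|z\|\le\rho$ and $|z_t|\le\tau$, and a set $G$ of at most $2^b$ vectors. One pass over $z$, knowing $\rho$ but not $G$, builds a table of $O(b\gamma^{-2p-5})$ bits. From it one can compute numbers $F(g)$ such that, with probability at least $0.97$, for all $g\in G$,*
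$$\big|F(g)-(\|z-g\|^p-\|z\|^p)\big|=O(\gamma)\,(\rho^p+\|g\|^p).$$

**Proof:** Write $W=\rho^p+\|g\|^p$. Round each nonzero $z_t$ toward zero to a value $\pm(1+\gamma)^j$ with $j\in\mathbb Z$. This changes the target by $O(\gamma W)$, so assume that $z$ is rounded.

Let $\Delta(v,u)=|v-u|^p-|v|^p-|u|^p$. The target is $\|g\|^p+\sum_t\Delta(z_t,g_t)$, and
$$|\Delta(v,u)|=O\big(\min(|v|,|u|)\max(|v|,|u|)^{p-1}\big).$$
Call nonzero $v,u$ *comparable* if $\gamma\le|v/u|\le1/\gamma$. The terms that are not comparable contribute $O(\gamma W)$ in total. For comparable values, $|\Delta(v,u)|=O(\gamma^{-p}\min(|v|,|u|)^p)$.

A *key* is a pair $(t,v)$ with $v=\pm(1+\gamma)^j$ and $|v|\le\tau$. It is *true* if $v=z_t$. Let $\zeta=C_2b\gamma^{-p-2}/\rho^p$ for a large constant $C_2$. The random string marks each key with probability $\zeta|v|^p$ and hashes it to a uniform cell of the table, all independently. The pass sets the cell of each marked true key to 1. Define
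$$F(g)=\|g\|^p+\sum\frac{\Delta(v,g_t)}{\zeta|v|^p},$$
where the sum is over the marked keys $(t,v)$ whose cell is 1 and for which $v$ is comparable to $g_t$. Each term is at most $Z=O(\gamma^{-p}/\zeta)$ in absolute value.

The true keys contribute independently. Their expected sum is the sum of $\Delta(z_t,g_t)$ over the comparable positions, and its variance is $O(ZW)$. By Bernstein's inequality, the deviation exceeds $\gamma W$ with probability at most $2\exp(-\Omega(\gamma^2W/Z))\le2^{-b}/100$.

With probability $0.99$, at most $100\zeta\rho^p$ true keys are marked. Condition on marks and hashes of the true keys for which this holds, and let $f$ be the fraction of cells equal to 1. Every other key comparable to $g_t$ now contributes independently, with probability $f\zeta|v|^p$. There are $O(\gamma^{-2})$ values comparable to each $g_t$. So the absolute contributions of these keys have expected sum $O(f\gamma^{-p-2}\|g\|^p)$.

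A table of size $O(b\gamma^{-2p-5})$ makes this at most $\gamma W$. By the Chernoff bound, the sum exceeds $2\gamma W$ with probability at most $\exp(-\gamma W/(3Z))\le2^{-b}/100$. A union bound over $G$ completes the proof. □

**Proof of Theorem 2:** Let $\Gamma=C_3/\epsilon$ for a large constant $C_3\ge C_1+2$, and let $\gamma=\Gamma^{-p-1}$. We divide the stream into epochs. Epoch $j$ runs Lemma 1 with estimate $\mathcal E_j$ and fresh randomness, until it stops. With independent randomness, it also runs Lemma 2 on its residual, with $\rho=C_1\mathcal E_j$. We start with $\mathcal E_1=1/2$.

When epoch $j$ stops, consider the vector that equals $h^{(j-1)}$ on the earlier epochs and $m$ on epoch $j$. Let $h^{(j)}\in\mathcal H$ be closest to it on this prefix, at distance $d_j$. Let $\mathcal E_{j+1}$ be the least power of two that is at least $\Gamma(\mathcal E_j+d_j)$.

During epoch $j$ we keep only $h^{(j-1)}$, $h^{(j-2)}$, and the records of epochs $j-1$ and $j$. We give up if an epoch with estimate at least $2Mn$ stops. The space is then $O_{p,\epsilon}(b+w)$.

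Let $e_j$ be the error of $h^{(j)}$ on the first $j$ epochs, with $e_0=0$. Then $e_j\le e_{j-1}+C_1\mathcal E_j+d_j$, and induction gives
$$e_j\le(C_1+1)\mathcal E_{j+1}/\Gamma\le\mathcal E_{j+1}.$$
Also $d_j\le\mathcal E^*+(C_1+1)\mathcal E_j$. Hence $\mathcal E_j<\mathcal E^*$ implies $\mathcal E_{j+1}=O(\Gamma\mathcal E^*)$.

Let $\bar{\mathcal E}=\max(\mathcal E^*,1/2)$. With probability at least $0.9$, the first epoch with $\mathcal E_j\ge\mathcal E^*$, if there is one, does not stop. In that case the last epoch $J$ has $\mathcal E_J=O(\Gamma\bar{\mathcal E})$, and
$$e_{J-2}=O(\mathcal E_J/\Gamma^2)=O(\bar{\mathcal E}/\Gamma).$$

Output the $h\in\mathcal H$ that minimizes
$$\operatorname{score}(h)=\|h-h^{(J-2)}\|^p+F_{J-1}(h-m)+F_J(h-m).$$
The three terms refer to the first $J-2$ epochs, to epoch $J-1$ and to epoch $J$. Terms for epochs that do not exist are omitted.

Condition on all the randomness of the first stage. This fixes the epochs and $m$, so Lemma 2 holds for both tables with probability at least $0.94$. Let $Z_0$ be $\|x-m\|^p$ on the last two epochs, which does not depend on $h$. For every $h$,
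$$\big|\operatorname{score}(h)+Z_0-\|x-h\|^p\big|=O(1/\Gamma+\gamma\Gamma^p)\big(\bar{\mathcal E}^p+\|x-h\|^p\big)\le\tfrac\epsilon{10}\big(\bar{\mathcal E}^p+\|x-h\|^p\big).$$
So the output satisfies $\|x-h\|^p\le(1+\epsilon/2)\bar{\mathcal E}^p$. If $\mathcal E^*=0$, its error is below 1 and hence is zero. Otherwise $\bar{\mathcal E}=\mathcal E^*$. The success probability is at least $0.84$. □

## 3 Lower bounds for maximum error

A simple reduction shows that the trade-off cannot begin before ratio 3.

**Theorem 3.** *For $M\ge4$ there is a family for which every randomized one-pass approximation for $\ell_\infty$ error with ratio below 3 uses $\Omega(\min(n,2^b))$ bits.*

**Proof:** Let $m=\min(\lfloor n/2\rfloor,2^{b-1})$. For $j\le m$ and $s=\pm1$, let $h^{j,s}$ have the value $2s$ at position $j$, the value 4 at position $m+j$, and zeros elsewhere. Alice streams $x_1,\dots,x_m\in\{\pm1\}$. Bob, who holds an index $j$, continues with 4 at position $m+j$ and zeros elsewhere. The member $h^{j,x_j}$ has error 1, and all others have error at least 3. So Bob learns $x_j$, which requires $\Omega(m)$ bits [21]. □

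The rest of this section proves the main result.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $n\ge C$, $c\ge1$ and $b$ be integers with $C\log^2n\le b\le\sqrt n$. For $M\ge2c+2$ there is a family of at most $2^b$ signals for which every randomized one-pass approximation for $\ell_\infty$ error with ratio below $4c+3$ uses at least*
$$\frac bC\left(\frac{\log n}{\log\log n}\right)^{1/c}\text{ bits.}$$

**The roadmap:** The family will consist of $2^b$ samples from a product distribution $\nu^n$, and the input will be a noisy copy of one of them. We first suppose that the hidden signal is drawn from $\nu^n$ itself, and describe what a short state can reveal about it (Lemmas 3–5). We then show that this description stays valid when the signal is drawn from the family.

### 3.1 The hard distribution

Let
$$K=\frac12\left(\frac{\log n}{15\log\log n}\right)^{1/c}.$$
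It suffices to rule out space $S=\kappa Kb$ for a small absolute constant $\kappa$. If $K<4$, this follows from the bound $b-1$ of Section 2.1. So assume $K\ge4$, which implies $c\le\log\log n$.

Put $q_1=(\log n)^{-3}$ and $q_{j+1}=q_j^{2K}$, so that $q_{c+1}=n^{-1/5}$. Define a distribution $P$ on pairs $(a,y)$, symmetric under negation, by
$$P(2j,2j-1)=q_j\quad(1\le j\le c+1),\qquad P(2j,2j+1)=q_j^K\quad(1\le j\le c).$$
The remaining mass, at least $1-4q_1$, is split equally between $(0,1)$ and $(0,-1)$. Always $|a-y|=1$. Let $\nu$ and $Q$ be the distributions of $a$ and $y$.

A *noisy copy* $x$ of $h$ has independent coordinates $x_i\sim P(\cdot\mid h_i)$. The symbols $y=\pm1$ are *common* and the others are *rare*. For $1\le j\le c$ we have $q_j^K\le Q(2j+1)\le2q_j^K$.

Norms of functions of $x$ are taken under $Q^n$, and norms of functions of $h$ under $\nu^n$. Let
$$L_y(a)=\frac{P(a,y)}{\nu(a)Q(y)},\qquad\varphi_y=L_y-1.$$
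Then $\mathbb E_\nu\varphi_y=0$ and $\sum_yQ(y)\varphi_y=0$. The identity $\|L_y\|_2^2=\sum_aP(a\mid y)^2/\nu(a)$ gives
$$\|\varphi_{\pm1}\|_2^2\le10q_1,\qquad\|L_y\|_2^2\le\frac1{q_j}+1\le Q(y)^{-2/K}\quad\text{for rare }y=\pm(2j+1).\tag{1}$$
The second bound is the source of the factor $K$. Recording a rare symbol costs about $K$ times as many bits as it reveals about $h$.

Let $r$ be the least even integer with $r\ge\log^2n$, so that $r\ge K\log n$. Define
$$\omega_y=\frac1{4r},\quad s_y=4r\quad(y\text{ common}),\qquad\omega_y=\frac1{6r\sqrt{Q(y)}},\quad s_y=8rQ(y)\quad(y\text{ rare}).$$
Since $K\ge4$ and $n$ is large,
$$\sum_y\frac{\|\varphi_y\|_2^2}{\omega_y}=O(rq_1)\le\frac14,\qquad\omega_y\big(s_y+9r^2Q(y)\mathbf 1[y\text{ rare}]\big)\le1.\tag{2}$$

### 3.2 A hypercontractive inequality

A *pattern* $U$ is a set of pairs $(i,y)$ with distinct positions $i$. It is *rare* if all its symbols are rare; the empty pattern counts as rare. We write $Q_U$, $\omega_U$ and $s_U$ for the products of $Q(y)$, $\omega_y$ and $s_y$ over $U$. Let
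$$\xi_U(x)=\prod_{(i,y)\in U}\big(\mathbf 1[x_i=y]-Q(y)\big).$$
For a function $f$ of any set of coordinates of $x$, put
$$\hat f(U)=\mathbb E[f\xi_U],\qquad N(f)^2=\sum_U\omega_U\hat f(U)^2.$$
For a pattern $R$, let $f_R$ be the function of the remaining coordinates obtained by setting $x_i=y$ for all $(i,y)\in R$.

The next two lemmas follow the replacement method of [18] and the duality argument of [19]. We need a separate weight for each symbol, because the rare symbols have widely different probabilities.

**Lemma 3.** *For all real coefficients $a_U$,*
$$\mathbb E\Big(\sum_Ua_U\xi_U\Big)^r\le\sum_{R\text{ rare}}Q_R\big((3r)^{|R|}D_R\big)^r,\qquad\text{where }D_R^2=\sum_{U\supseteq R}s_{U\setminus R}\,a_U^2.$$

**Proof:** Consider one coordinate first. Let $\sigma_y^2=s_y/r$, and let $\chi_y$ be independent uniform signs. We claim that
$$\mathbb E\Big(a+\sum_ya_y\xi_y\Big)^r\le\mathbb E\Big(a+\sum_ya_y\sigma_y\chi_y\Big)^r+\sum_{y\text{ rare}}Q(y)(3ra_y)^r.\tag{3}$$
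Write $G(u)=\sum_{k=2,4,\dots,r}\binom rka^{r-k}u^k$, and let $x,x'\sim Q$ be independent. By Jensen's inequality, the left side of (3) is at most
$$\mathbb E(a+a_x-a_{x'})^r\le a^r+\sum_yQ(y)G(2a_y).$$
The expectation on the right side of (3) is at least $a^r+\sum_yG(\sigma_ya_y)$. We compare the terms for each $y$.

- If $y$ is common, then $\sigma_y=2$ and $Q(y)\le1$.
- If $y$ is rare and $2r|a_y|\le|a|$, each term of $G(2a_y)$ is at most half the preceding one. So $Q(y)G(2a_y)\le8Q(y)\binom r2a^{r-2}a_y^2\le G(\sigma_ya_y)$.
- If $y$ is rare and $2r|a_y|>|a|$, then $G(2a_y)\le(|a|+2|a_y|)^r\le(3ra_y)^r$.

This proves (3). Now apply (3) to each coordinate in turn, conditioning on all other variables. The $r$-th moment is at most
$$\sum_{R\text{ rare}}Q_R(3r)^{r|R|}\;\mathbb E\Big(\sum_{U\supseteq R}a_U\prod_{(i,y)\in U\setminus R}\sigma_y\chi_{i,y}\Big)^r.$$
Bonami's inequality [25] states that $\|\sum_Ic_I\prod_{i\in I}\chi_i\|_r^2\le\sum_I(r-1)^{|I|}c_I^2$ for independent uniform signs. It bounds the last expectation by $D_R^r$. □

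**Lemma 4.** *For every $f$, $\ N(f)\le\max_{R\text{ rare}}\sqrt{Q_R}\,\|f_R\|_{r/(r-1)}$.*

**Proof:** Suppose first that $\sqrt{Q_R}\,N(f_R)\le N(f)$ for every rare $R$. Let $a_U=\omega_U\hat f(U)$ and $g=\sum_Ua_U\xi_U$, so that $\mathbb E[fg]=N(f)^2$. If $R$ and $U'$ have disjoint positions, expanding $\xi_R$ gives
$$\hat f(R\cup U')=Q_R\sum_{R'\subseteq R}(-1)^{|R\setminus R'|}\,\widehat{f_{R'}}(U').$$
By (2), $s_y\omega_y\le1$. The triangle inequality therefore gives, for rare $R$,
$$D_R\le\omega_RQ_R\sum_{R'\subseteq R}N(f_{R'})\le2^{|R|}\omega_R\sqrt{Q_R}\,N(f)=(3r)^{-|R|}N(f).$$
By Lemma 3 and (2),
$$\begin{aligned}\mathbb Eg^r&\le N(f)^{r-2}\sum_{R\text{ rare}}Q_R(9r^2)^{|R|}D_R^2\\&=N(f)^{r-2}\sum_Ua_U^2\prod_{(i,y)\in U}\big(s_y+9r^2Q(y)\mathbf 1[y\text{ rare}]\big)\le N(f)^r.\end{aligned}$$
Hölder's inequality now gives $N(f)\le\|f\|_{r/(r-1)}$.

For general $f$, take a rare $R$ that maximizes $\sqrt{Q_R}\,N(f_R)$. Then $f_R$ satisfies the supposition, and
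$$N(f)\le\sqrt{Q_R}\,N(f_R)\le\sqrt{Q_R}\,\|f_R\|_{r/(r-1)}.\qquad\square$$

### 3.3 What a short state can reveal

For a nonempty set $A$ of inputs over the alphabet of $Q$, define
$$p_A(h)=\Pr[\text{a noisy copy of }h\text{ is in }A]\,/\,Q^n(A).$$
This is the posterior density, relative to $\nu^n$, of a signal $h\sim\nu^n$ given that its noisy copy is in $A$. Let $\eta=n^{-2}$.

**Lemma 5.** *There is a set $\mathcal D$ of at most $2^{n^2}$ functions of $h$, each bounded by $2^{b/4}$ in absolute value, whose convex hull contains $0$ and $1$ and has the following property. For every $A$ with $Q^n(A)\ge\eta2^{-S}$, some $g\in\operatorname{conv}\mathcal D$ has $\|p_A-g\|_1\le3\eta$.*

**Proof:** Write $L_R(h)=\prod_{(i,y)\in R}L_y(h_i)$, and define $\varphi_U$ in the same way. Let $\mathcal D_0$ consist of $0$ and all the functions
$$\pm2^{b/10}\,L_R\varphi_U/\|L_R\varphi_U\|_2,$$
where $R$ and $U$ are patterns with disjoint positions. Obtain $\mathcal D$ by replacing every value of magnitude above $2^{b/4}$ with zero. This changes each function by at most $2^{b/5}/2^{b/4}\le\eta$ in $L_1$. There are at most $1+2(4c+5)^n\le2^{n^2}$ functions, and the constant $2^{b/10}$ is among them. It remains to approximate $p_A$ within $2\eta$ from $\operatorname{conv}\mathcal D_0$.

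*Splitting $A$.* Let $S'=S+2\log(1/\eta)$, and start with $A'=A$. While $Q^n(A')\ge\eta Q^n(A)$, choose an inclusion-maximal rare pattern $R$ with
$$\Pr_{x\sim Q^n}[x\text{ agrees with }R\mid x\in A']\ge\sqrt{Q_R}.$$
The empty pattern qualifies, so $R$ exists. Remove from $A'$ the *piece* consisting of its inputs that agree with $R$.

The density $p_A$ is a mixture of the posteriors of the pieces and of the final remainder. Replacing the posterior of the remainder by $0$ costs at most $\eta$ in $L_1$. So it suffices to approximate the posterior of each piece within $\eta$.

Fix a piece, with pattern $R$. When it was chosen, $Q^n(A')\ge2^{-S'}$. Hence $\sqrt{Q_R}\le2^{S'}Q_R$, that is, $Q_R\ge2^{-2S'}$. By (1),
$$\|L_R\|_2\le Q_R^{-1/K}\le2^{2S'/K}.$$
Let $f$ be the density of the coordinates outside $R$, conditioned on the piece. The piece has measure at least $\sqrt{Q_R}\,2^{-S'}$, so $f\le2^{S'}$. By maximality, each rare pattern $R'$ on these coordinates has conditional probability at most $\sqrt{Q_{R'}}$. Equivalently, $\|f_{R'}\|_1\le Q_{R'}^{-1/2}$. Since $\|\cdot\|_{r/(r-1)}\le\|\cdot\|_1^{1-1/r}\|\cdot\|_\infty^{1/r}$, Lemma 4 gives
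$$N(f)\le2^{S'/r}.$$

*Truncating the posterior of a piece.* For each symbol $x_i$ we have $L_{x_i}=1+\sum_y(\mathbf 1[x_i=y]-Q(y))\varphi_y$. The posterior of the piece is the conditional expectation of $\prod_iL_{x_i}(h_i)$, so it equals
$$L_R\sum_U\hat f(U)\varphi_U.$$
Functions $\varphi_U$ with different sets of positions are orthogonal. For a fixed set $I$ of positions, Cauchy–Schwarz and (2) give
$$\Big\|\sum_{U\text{ on }I}\hat f(U)\varphi_U\Big\|_2^2\le4^{-|I|}\sum_{U\text{ on }I}\omega_U\hat f(U)^2.$$
Let $k=\lceil S'/r+\log(1/\eta)\rceil$. The sum of the terms $\hat f(U)\varphi_U$ with $|U|>k$ has $L_2$ norm at most $2^{-k}N(f)\le\eta$. Since $L_R$ is a density on other coordinates, dropping these terms changes the posterior by at most $\eta$ in $L_1$.

At most $n^{3k}$ terms $\hat f(U)L_R\varphi_U$ remain, each of $L_2$ norm at most $2^{2S'/K+S'/r}$. Since $r\ge K\log n$, the logarithm of the sum of their norms is at most
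$$2S'/K+S'/r+3k\log n=O(\kappa b+\log^2n).$$
This is at most $b/10$ when $\kappa$ is small and $C$ is large. The truncated posterior therefore lies in $\operatorname{conv}\mathcal D_0$. □

### 3.4 From the product distribution to a fixed family

**Proof of Theorem 4:** Draw $h^1,\dots,h^{2^b}$ independently from $\nu^n$, and let $\mathcal H$ consist of these vectors. Write $\|g\|_{\mathcal H}=2^{-b}\sum_j|g(h^j)|$. The hard input is a noisy copy $x$ of $h^{j^*}$, where $j^*$ is uniform. We need two properties of the sample.

*Separation.* We have $\|x-h^{j^*}\|_\infty=1$. For $j\ne j^*$, each coordinate independently has $h^j_i=2c+2$ and $x_i=-(2c+1)$ with probability at least $q_{c+1}q_c^K\ge n^{-2/5}$. So all $j\ne j^*$ have error at least $4c+3$, except with probability $2^b\exp(-n^{3/5})=o(1)$.

*Preservation of norms.* Let $\mathcal D'$ consist of $\mathcal D$ and all products $g(h)L_y(h_i)$ with $g\in\mathcal D$. Since $L_y\le1/Q(y)\le n$, these functions are bounded by $n2^{b/4}$.

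We use a standard consequence of symmetrization, the contraction principle and the maximal inequality for finite classes [6]. If $\mathcal C$ is a finite class of functions bounded by $Z$, then for $m$ independent samples,
$$\mathbb E\sup_{g\in\operatorname{conv}\mathcal C}\Big|\frac1m\sum_j|g(h^j)|-\|g\|_1\Big|=O\Big(Z\sqrt{\log(2|\mathcal C|)/m}\Big).$$
For $\mathcal C=\mathcal D'-\mathcal D'$ and $m=2^b$, this is $O(n^22^{-b/4})=o(\eta)$.

By Markov's inequality we can fix a sample for which separation fails with probability at most $0.1$ over $(j^*,x)$, and for which
$$\|g-g'\|_{\mathcal H}\le\|g-g'\|_1+\eta\qquad\text{for all }g,g'\in\operatorname{conv}\mathcal D'.\tag{4}$$

Suppose that an algorithm for this family has space at most $S$ and ratio below $4c+3$. Fixing its random string gives a deterministic algorithm that identifies $j^*$ with probability above $1/2$.

For each reachable state $v$ at time $t$, let $A_v$ be the set of inputs that lead to $v$. Put $\pi_v=Q^n(A_v)$ and $p_v=p_{A_v}$. Then $\pi_vp_v(h)$ is the probability that a noisy copy of $h$ leads to $v$.

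If $\pi_v\ge\eta2^{-S}$, let $g_v$ be given by Lemma 5, and otherwise let $g_v=0$. For the initial state take $g_v=p_v=1$. At every time,
$$\sum_v\pi_v\|p_v-g_v\|_1\le4\eta.\tag{5}$$

We show that the approximation also holds on $\mathcal H$. Let $\delta_t=\sum_v\pi_v\|p_v-g_v\|_{\mathcal H}$, summed over the states at time $t$, so that $\delta_0=0$. A state $u$ at time $t+1$ satisfies
$$p_u(h)=\sum_{(v,y)\to u}\frac{\pi_vQ(y)}{\pi_u}\,p_v(h)\,L_y(h_{t+1}),$$
where the sum is over the transitions into $u$. Define $\tilde g_u$ by the same formula with $g_v$ in place of $p_v$. The coefficients sum to 1, so $\tilde g_u\in\operatorname{conv}\mathcal D'$. Since $L_y\ge0$ and $\sum_yQ(y)L_y=1$, at every point $h$ we have
$$\sum_u\pi_u|p_u-\tilde g_u|\le\sum_v\pi_v|p_v-g_v|.\tag{6}$$
Integrating (6) under $\nu^n$ and using (5) at both times gives $\sum_u\pi_u\|\tilde g_u-g_u\|_1\le8\eta$. Averaging (6) over the sample and using (4) then gives
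$$\delta_{t+1}\le\delta_t+\sum_u\pi_u\|\tilde g_u-g_u\|_{\mathcal H}\le\delta_t+9\eta.$$
Hence $\delta_n\le9/n$.

Let $j(v)$ be the index that the algorithm outputs from a final state $v$. Its success probability is
$$\sum_v2^{-b}\pi_v\,p_v(h^{j(v)})\le\sum_v\pi_v\big(2^{-b}2^{b/4}+\|p_v-g_v\|_{\mathcal H}\big)\le2^{-3b/4}+\frac9n<\frac12,$$
a contradiction. □

### 3.5 The trade-off

**Corollary 5.** *Let $M=n$ and $C\log^2n\le b\le\sqrt n$, and consider one-pass approximation for $\ell_\infty$ error, in the worst case over families. The following hold for both deterministic and randomized algorithms.*

1. *Every ratio below 3 needs $\Omega(n)$ bits.*
2. *For a fixed ratio in $(4c-1,4c+3)$, with $c\ge1$ an integer, the optimal space is $b(\log n)^{1/c\pm o(1)}$ bits.*
3. *For every sufficiently large constant $A$, the best ratio achievable in $Ab$ bits is $\Theta(\log\log n)$.*

**Proof:** Part 1 is Theorem 3, and part 2 combines Theorems 1 and 4. For part 3, apply Theorem 1 with $c=\lceil\log\log n\rceil$ and $\epsilon=1$. Then apply Theorem 4 with $c=\lfloor\lambda\log\log n\rfloor$, where $\lambda>0$ is so small that $(\log n/\log\log n)^{1/c}>AC$. □

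The dependence on $n$ appears even when the summary fits in a single word. Let $b=\lfloor\log n\rfloor$, apply Theorem 4 at length $2^{\lfloor\sqrt{b/C}\rfloor}$, and pad the signals with zeros. For fixed $c$ and $M=2c+2$, choosing among at most $n$ templates with ratio below $4c+3$ can then require $(\log n)^{1/(2c)-o(1)}$ words.

Some questions remain open. The bounds of Theorems 1 and 4 differ by a factor $(\log\log n)^{1/c}$, and we have not determined the exponent when $b$ is much smaller than $\log^2n$. We also do not know whether Theorem 2 can be made deterministic.
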